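# Tight Bounds for Bayesian Sequential Auctions with Correlated Single Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When items are sold one after another, the outcome of each sale changes what the remaining bidders believe. Syrgkanis and Tardos (EC 2012) studied sequential first price auctions with correlated values in which the winner and the price of each round are announced and losing bids stay hidden. They bounded the price of anarchy by $1+\frac{e}{e-1}\approx 2.58$ in two settings: item auctions for single value matching markets, and cut auctions for matroids. We determine both constants exactly, and they differ. For item auctions the price of anarchy is $\rho=\frac{2-s}{1-s}\approx 2.188$, where $s\in(0,1)$ solves $\ln(1/s)=2-s$. For cut auctions it is $\frac{e}{e-1}\approx 1.582$.

Our main result is that selecting among equilibria cannot improve the bound $\rho$. For discrete bids with an arbitrarily small increment, and ties broken by any fixed priority order, we construct markets in which *every* Bayes-Nash equilibrium loses a factor arbitrarily close to $\rho$. The construction forces an information cascade: bidders buy contested items early, and by doing so hide the news that would let their successors wait. Without announcements, the price of anarchy of the item auction falls to $\frac{e}{e-1}$.

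## 1 Introduction

A simple way to sell several items is to auction them one at a time and to publish the winner and the price after each sale. A bidder in such a market compares the current item with his later opportunities. He also knows that by winning or losing he changes what the others learn.

Syrgkanis and Tardos [13] showed that the resulting loss of welfare is bounded in two single-parameter environments, even if values are correlated. In a *single value matching market*, each bidder has one private value and bids on a publicly known set of items, of which he wants one. In a *matroid cut auction*, the served bidders must form a basis of a matroid, and each round is an auction among the bidders of a cut. The first environment is itself a matroid, so the two formats can be run on the same market. The item auction commits each winner to a particular item, while the cut auction only promises to serve him. Both received the bound $2.58$ in [13], which leaves open whether that commitment costs anything.

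The goal of this paper is to find how far the bound can be improved. There are two ways to try: sharpen the analysis, or restrict attention to better equilibria. The second looks promising in a sequential game, because the easy bad examples rest on threats that nobody would want to carry out. We show that the analysis can be sharpened, and that afterwards no restriction on equilibria gains anything more.

The difficulty in the lower bound is that we cannot choose the equilibrium. We need many bidders to pay almost their full value for an early item, although each of them also wants a later item that will be sold for almost nothing. Someone must be ready to bid up that later item if the bidder waits. A separate rival for every bidder would add too much welfare, so one rival has to discipline a long line of bidders. We obtain this behavior from the incentives alone, with no control over play or beliefs off the equilibrium path.

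### 1.1 Our Results

Throughout, $s\approx0.1586$ is the root in $(0,1)$ of $\ln(1/s)=2-s$, and

$$\rho=\frac{2-s}{1-s}\approx 2.1885 .$$

Values may be arbitrarily correlated, losing bids are hidden, and ties are broken by a fixed priority order. Bids are either real numbers or multiples of an increment $\Delta$. In the latter case, welfare guarantees carry an additive rounding error of $O(\Delta)$ per auction.

In Section 3 we consider item auctions for single value matching markets, with winners and prices announced. We prove that every Bayes-Nash equilibrium obtains a $1/\rho$ fraction of the optimal welfare (Theorem 3.1). We then show that for every $\delta>0$ and every sufficiently small increment, there is a market in which every Bayes-Nash equilibrium loses a factor of at least $\rho-\delta$ (Theorem 3.2). The number of items depends only on $\delta$. These games are finite, so they have sequential equilibria, and the lower bound covers all of them. With real bids we prove tightness for the worst equilibrium only, by the example in Section 2.

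In Section 4 we show that the cut auction has price of anarchy exactly $\frac e{e-1}$, as a single first price auction does. The same holds for the item auction when nothing is announced. On the markets of Theorem 3.2, either change of format therefore raises welfare by a factor of more than $1.38$, whichever equilibria are played before and after.

Our lower bounds use correlated values. We do not address the bound of $3.16$ in [13] for general matching markets with independent types.

### 1.2 Related Work

Paes Leme, Syrgkanis and Tardos [11] began the study of the price of anarchy of sequential auctions, under full information. For pure subgame perfect equilibria with unit-demand bidders they proved an upper bound of $2$ and gave an example with ratio $3/2$. In that example a bidder passes up a cheap item, and his continued presence makes another bidder buy early. Our construction builds on this effect. Feldman, Lucier and Syrgkanis [6] used a chain of such strategic responses to obtain linear inefficiency when additive and unit-demand bidders are mixed.

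For the two correlated settings studied here, $2.58$ is the best earlier bound we know. Thang [15, Theorem 10] states a bound of $2$ for perfect Bayesian equilibria of matching markets, as an improvement on the bound of [13] for independent types. Theorem 3.2 shows that such a bound cannot hold for correlated values in our model.

For one item with correlated values, the price of anarchy is $\frac e{e-1}$ [14, 12]. Jin and Lu [7] proved that the price of stability is the same. We borrow their single-item gadget, in which a strong bidder faces two rivals with a common value, and their device of giving a bidder value zero with small probability.

The constant $\rho$ has appeared in static auctions: for uniform price auctions [3], for first price auctions with both value maximizers and utility maximizers [4], and for first price auctions with budgets [10]. The welfare accounting in our two-item example is that of Deng et al. [4], where a value maximizer is content to spend all of his value. Our bidders are quasi-linear and have no budgets, so the dynamics must make them spend it. The mechanism that does so resembles the information cascades of [1, 2].

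## 2 An Illustrative Example and Preliminaries

We begin with an example that shows where $\rho$ comes from. Let $\pi_0$ have distribution function $s/(1-x)$ on $[0,1-s]$, with an atom of mass $s$ at zero. Then $\mathbb E[\pi_0]=1-s-s\ln(1/s)=1-3s+s^2$, so

$$s+\mathbb E[\pi_0]=(1-s)^2,\qquad 1+\mathbb E[\pi_0]=(1-s)(2-s).\tag{1}$$

Item $A$ is sold first and item $B$ second, and bids are real numbers. There are four bidders, listed in order of priority in ties:

- an *outsider* with value $1$, who bids on $A$;
- a *blocker* with value $\pi_0$, who bids on $A$ and $B$;
- a *local* with value $\pi_0$, who bids on $A$;
- an *enforcer* with value $0$, who bids on $B$.

On $A$, the outsider bids $0$, and the blocker and the local bid $\pi_0$. On $B$ all bids are $0$, except that the enforcer bids $1$ if the local won $A$.

This is a Bayes-Nash equilibrium. Every bid in $[0,1-s]$ gives the outsider utility $s$, and higher bids give less. The local cannot win profitably. If the blocker lets the local win, he faces a bid of $1$ on $B$. The enforcer never has to carry out this threat.

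The equilibrium welfare is $s+\mathbb E[\pi_0]$. The optimum gives $A$ to the outsider and $B$ to the blocker, for a welfare of $1+\mathbb E[\pi_0]$. By (1) the ratio is $\rho$.

The example is fragile. The threat is a dominated bid, and without it the blocker would wait and take $B$ for free. Section 3 builds a market in which the same loss is unavoidable.

### 2.1 The Extensive-form Game

There are $m$ items, sold in a fixed order. Bidder $i$ has a commonly known set of items $S_i$ and a private value $v_i\geq 0$. The value profile is drawn from a common prior with finite means. A bidder is *active* until he wins an item, and then he leaves. The participants in the auction for item $j$ are the active bidders with $j\in S_i$. The highest bidder wins and pays his bid $p_j$, with ties broken by a fixed, commonly known order. An item with no participants is unsold and has $p_j=0$.

The winner and the price are announced after each auction, and a *history* is the list of announcements so far. A bidder may randomize, and may condition on his value, his own earlier bids and the history.

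We consider two bid spaces. With *real bids*, any nonnegative bid is allowed and we set $\Delta=0$. On the *$\Delta$-grid*, values lie in $[0,1]$ and bids lie in $\{0,\Delta,2\Delta,\dots,1\}$.

One property of this game is used throughout. Replacing a losing bid by another losing bid does not change the announcement, and a loser can tell from the announcement which bids would have won. A deviating bidder can therefore simulate his equilibrium strategy, unnoticed by the others, for as long as both his real and his simulated bids lose.

### 2.2 Efficiency in Auction Games

By an *equilibrium* we mean a Bayes-Nash equilibrium. On a grid with a finitely supported prior the game is finite, so a sequential equilibrium exists [9]. A strategy is *conservative* if it never bids above the bidder's value, after any history. An equilibrium is conservative if all its strategies are.

We write $\mathrm{SW}$ for the expected welfare of an equilibrium and $\mathrm{OPT}$ for the expected optimal welfare. Then $\mathrm{SW}=U+R$, where $U$ is the total expected utility and $R$ is the expected revenue.

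With real bids, the *price of anarchy* is the supremum of $\mathrm{OPT}/\mathrm{SW}$ over markets and equilibria. On grids we allow for rounding. The price of anarchy is then the infimum of the $\gamma$ for which there is a constant $C$ such that, in every market and on every grid, every equilibrium satisfies $\mathrm{OPT}\le\gamma\,\mathrm{SW}+Cm\Delta$. The *price of stability* is defined in the same way for finitely supported priors, with "some equilibrium" in place of "every equilibrium".

**Lemma 2.1.** *In any equilibrium, almost surely no bidder pays more than his value.*

**Proof.** Let the bidder simulate his equilibrium strategy but replace each bid above his value by $0$. If a replaced bid would have won, he bids $0$ from then on. This turns every negative utility into a nonnegative one and changes no other payoff. ∎

## 3 Sequential Auctions for Single Value Matching Markets

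### 3.1 Bayes-Nash Price of Anarchy

The constant-bid deviation of [13] gives no information about a bidder who wins in equilibrium. We instead let the bidder *raise* his equilibrium bids to a threshold. He then keeps every win, and the extra cost is a controlled fraction of his utility.

**Theorem 3.1.** *In a single value matching market with arbitrarily correlated values, every equilibrium of the sequential first price item auction satisfies $\mathrm{OPT}\le\rho\,\mathrm{SW}+2m\Delta$.*

**Proof.** Fix an optimal matching for each value profile, and let $j(i)$ be the item of bidder $i$ in it. Let $L$ be the random set of bidders who are matched in the optimum but win nothing in equilibrium. Let $u_i$ be the realized equilibrium utility of bidder $i$.

Fix a bidder $i$ with value $v>0$ and a threshold $t\in[0,(1-s)v]$. Let $t'$ be the largest allowed bid that is at most $t$. In the deviation, $i$ simulates his equilibrium bid $b$ in each auction and submits $\max\{b,t'\}$. Until the deviation wins, the announcements are those of the equilibrium.

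Suppose that $i$ wins in equilibrium, at price $P$. Then the deviation wins in the same auction or earlier, and pays at most $\max\{P,t\}$. Since $P\le v$ by Lemma 2.1, the loss from deviating is at most

$$(t-P)^+\le \frac tv\,(v-P)=\frac tv\,u_i .$$

Suppose that $i$ wins nothing in equilibrium. Then the deviation can win only at price $t'$, so its utility is nonnegative. If $i\in L$ and $t>p_{j(i)}+\Delta$, it wins $j(i)$ or an earlier item and gains at least $v-t$.

The deviation is not profitable, so

$$(v-t)\Pr\big[i\in L,\ p_{j(i)}+\Delta<t\mid v_i=v\big]\le \frac tv\,\mathbb E[u_i\mid v_i=v].$$

Divide by $v-t$ and integrate over $t\in[0,(1-s)v]$. By the choice of $s$,

$$\int_0^{(1-s)v}\frac{t}{v(v-t)}\,dt=\ln(1/s)-(1-s)=1 .$$

We obtain

$$\mathbb E\big[\mathbf 1_{i\in L}\big((1-s)v-p_{j(i)}-\Delta\big)\mid v_i=v\big]\le\mathbb E[u_i\mid v_i=v].$$

This also holds for $v=0$. Take expectations and sum over the bidders. The items $j(i)$ are distinct, so

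$$(1-s)\,\mathbb E\Big[\sum_{i\in L}v_i\Big]\le U+R+m\Delta=\mathrm{SW}+m\Delta .$$

The bidders of the optimum outside $L$ are served in equilibrium, and contribute at most $\mathrm{SW}$ in expectation. Hence $\mathrm{OPT}\le \mathrm{SW}+(\mathrm{SW}+m\Delta)/(1-s)$, which gives the claim. ∎

### 3.2 Bayes-Nash Price of Stability

**Theorem 3.2.** *For every $\delta>0$ there are bidders, an ordered set of items, sets $S_i$, a finitely supported correlated prior $F$, and $\Delta_0>0$ with the following properties. On every $\Delta$-grid with $\Delta\le\Delta_0$, and for every tie-breaking order:*

1. *Under $F$, every conservative equilibrium satisfies $\mathrm{OPT}\ge(\rho-\delta)\,\mathrm{SW}$.*
2. *Under a finitely supported perturbation of $F$, which may depend on $\Delta$, every equilibrium satisfies $\mathrm{OPT}\ge(\rho-\delta)\,\mathrm{SW}$.*

*In both cases $\mathrm{OPT}\geq 1$.*

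Since $m$ does not depend on $\Delta$, this theorem, Theorem 3.1 and the example of Section 2 give the exact constants.

**Corollary 3.3.** *For single value matching markets with correlated values, the price of anarchy of the sequential first price item auction is $\rho$, both with real bids and on grids. On grids, the price of stability is also $\rho$.*

We prove part 1 in this section. Part 2 follows by a perturbation argument, given in Appendix A.

The building block is a *chain* of blockers with value $p+\varepsilon$, who share one enforcer with value about $p$. Each blocker can buy an early item for slightly more than $p$, or wait for a spare item that the enforcer also wants. With a small probability there is a *crash* that makes one spare unaffordable. The local bidders on the early items know whether a crash is coming, and the blockers do not.

If it were public that no crash is coming, all blockers would wait, and the enforcer would bid each spare up to $p$. Suppose it is not public. A blocker who waits lets a local win, and the price of that sale usually shows that there is no crash. The enforcer then expects all later blockers to wait, so he competes for the current spare. Waiting thus saves the blocker almost nothing and exposes him to the crash. So he buys early, the news stays hidden, and the next blocker is in the same position. The enforcer, who expects this to continue, passes up the cheap spares in favor of a free one at the end.

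**Parameters.** Fix $0<\varepsilon\le 1/50$ and set

$$n=\lceil 1/\varepsilon\rceil,\quad N=\lceil\varepsilon^{-4}\rceil,\quad \kappa=\varepsilon^2,\quad \theta=\frac{\varepsilon}{24}\Big(\frac\kappa2\Big)^{n},\quad \Delta_0=\frac{\theta}{4n}.$$

Define a random *level* $\pi$ by rounding $\pi_0$. Put $\pi=0$ if $\pi_0=0$, and $\pi=2\varepsilon(\lceil\pi_0/2\varepsilon\rceil+1)$ otherwise. When $\pi_0>0$ we have $\pi_0+2\varepsilon\le\pi\le\pi_0+4\varepsilon$. There are at most $1/(2\varepsilon)$ positive levels. Each positive level $p$ is a multiple of $2\varepsilon$ with $p\geq 4\varepsilon$ and $p+\varepsilon<1-2\Delta_0$.

For each positive level $p$, let $f_p=\Pr[\pi=p]$ and create $N_p=\lceil Nf_p\rceil$ chains of level $p$. The number of chains is at most $(1-s)N+1/(2\varepsilon)\le N$.

**Items.** There are $n$ phases. Phase $k$ sells, in this order,

- $N$ *contested* items;
- one *backup* item for each chain;
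- one *spare* item $B_{c,k}$ for each chain $c$.

Each contested item has a hidden level, which is an independent copy of $\pi$. For $p>0$ and $r\le N_p$, the $r$-th contested item of level $p$ in the phase is *assigned* to the $r$-th chain of level $p$. A chain that receives no contested item is assigned its backup item. We write $A_{c,k}$ for the item assigned to $c$ in phase $k$. Whether a contested item is assigned to $c$ depends only on the levels up to and including that item.

**Randomness of a chain.** Each chain has the following variables, all independent of each other, of the other chains, and of the levels:

- a *crash time* $T\in\{1,\dots,n,\infty\}$, with $\Pr[T=k]=\kappa^k$ for $k\le n$;
- the type of its enforcer, which is *optimistic* with probability $\kappa$ and *normal* otherwise;
- bits $\xi_1,\dots,\xi_{n-1}$, each equal to $1$ with probability $\kappa$.

Note that $\Pr[T<\infty]\le2\kappa$. We call these variables and the levels the *primitive variables*.

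**Bidders.** Below, $c$ is a chain of level $p$, and $T$, $\xi_k$ and the enforcer are those of $c$.

- Each contested item has an *outsider*, who has value $1$ and bids only on that item.
- For each phase $k$, and each item $A$ that is either a contested item or the backup item of $c$ in that phase, there is a *blocker* with set $\{A,B_{c,k}\}$. His value is $p+\varepsilon$ if $A=A_{c,k}$, and $0$ otherwise. We write $a_{c,k}$ for the one with positive value.
- The *enforcer* $z_c$ has set $\{B_{c,1},\dots,B_{c,n}\}$. His value is $p$ if he is normal and $p+\theta$ if he is optimistic.
- Each item has two *locals*, who bid only on that item and have a common value, given by the table.

| Item | Value of its two locals |
|---|---|
| $A_{c,k}$ | $p+2\theta$ if $T=\infty$, and $p+3\theta$ if $T<\infty$ |
| unassigned contested item | its level |
| unassigned backup item | $0$ |
| $B_{c,k}$ with $T=k$ | $1$ |
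| $B_{c,k}$ with $T\neq k$ and $k<n$ | $\varepsilon$ if $z_c$ is normal or $\xi_k=1$, and $0$ otherwise |
| $B_{c,n}$ with $T\ne n$ | $0$ |

This defines the prior $F$. A bidder's only private information is his value.

The optimistic enforcer has one purpose. He expects the spares to be free, so he bids low and occasionally loses all of them. This puts the histories in which the enforcer passes on the equilibrium path, where they cannot be met by arbitrary threats.

### 3.3 Inefficiency of All Equilibria

Fix a grid with $\Delta\le\Delta_0$ and a conservative equilibrium. Statements about play refer to this equilibrium and hold with probability one, unless a deviation is specified. Bidders with value zero always bid $0$.

The first lemma is the usual Bertrand argument (compare [5]), in a form that allows for later auctions.

**Lemma 3.4.** *Let $w\le 1$, and let $E$ be an event on which two given bidders take part in the auction for a given item. Suppose that each of them can tell, when he bids, whether $E$ holds. Suppose also that on $E$, each of them who loses this auction ends the game with utility at most his value minus $w$. Then on $E$ the price is at least $w-2\Delta$.*

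**Proof.** Let $b$ be the lowest price that has positive probability on $E$, and let $E_b$ be the event that $E$ holds and the price is $b$. Suppose that $b<w-2\Delta$.

Let one of the two bidders deviate on $E$ by raising every bid of at most $b$ to $b+\Delta$. If he still loses, he continues as before. The deviation costs $\Delta$ when he would have won with such a bid, which happens only on $E_b$. It gains at least $w-b-\Delta$ whenever it turns a loss into a win, and it does so whenever he would have lost on $E_b$.

On $E_b$ at most one of the two wins and at least one loses. The expected gains of their two deviations therefore sum to at least $(w-b-2\Delta)\Pr[E_b]>0$, a contradiction. ∎

Apply the lemma to the two locals of an item, with $E$ the event that their value is $w$. This gives:

$$\text{the price of every item is at least the value of its locals minus }2\Delta.\tag{2}$$

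**Lemma 3.5.** *Every outsider bids less than $2\varepsilon$. The price of a contested item determines its level.*

**Proof.** The level $\pi$ of the outsider's item is independent of the values of all bidders who took part in earlier auctions. Hence it is independent of the history that he sees.

Suppose that he uses a bid $x\ge2\varepsilon$. By (2) he wins only if $\pi\le x+2\Delta$, which implies $\pi_0\le x-\varepsilon$. His expected utility is at most

$$(1-x)\,\frac{s}{1-x+\varepsilon}\le\frac s{1+\varepsilon}.$$

The bid $\Delta$ wins whenever $\pi=0$, since all other participants then have value zero. It yields at least $s(1-\Delta)>s/(1+\varepsilon)$, a contradiction.

Thus an item of level $0$ sells for less than $2\varepsilon$, and an item of level $p>0$ sells at a price in $[p-2\Delta,\,p+\varepsilon]$. These ranges are disjoint. ∎

In particular, outsiders win no item of positive level. Also, once $A_{c,k}$ has been sold, the history determines which item it was and who $a_{c,k}$ is.

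From now on we fix a chain of level $p$ and drop the index $c$. A history of positive probability is *safe* if $T=\infty$ has conditional probability one given that history. Extensions of a safe history that have positive probability are safe.

**Lemma 3.6.** *(a) If the history just before $A_k$ is safe, then $a_k$ does not win $A_k$.*

*(b) If the history just before $B_k$ is safe and both $a_k$ and $z$ are active, then the price of $B_k$ is at least $p-2(n-k+1)\Delta$.*

**Proof.** (a) Suppose that $a_k$ wins with positive probability using a bid $b$. By (2), $b\ge p+2\theta-2\Delta$. Let him bid $0$ instead. If $b$ would have lost, he continues as before. If $b$ would have won and he is still active, he places on $B_k$ the smallest bid above $p+\theta$. Since $T=\infty$, this bid exceeds the value of every other participant, so it wins. He pays at most $p+\theta+\Delta<b$, and the deviation is profitable.

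(b) We use backward induction on $k$. Apply Lemma 3.4 to $a_k$ and $z$, with $E$ the event that the given history occurs and $w=p-2(n-k)\Delta$. Both values are at least $w$, so the hypothesis holds for a bidder who wins nothing. This covers $a_k$. If $z$ loses $B_k$ and later wins $B_l$, then $a_l$ is active in that auction by (a). By induction $z$ pays at least $p-2(n-l+1)\Delta\geq w$, so the hypothesis holds for him too. ∎

Call phase $k$ *quiet* if, for every $l<k$, the blocker $a_l$ won $A_l$ and the spare $B_l$ went to a bidder other than $z$ at a price of at most $\varepsilon$. Phase $1$ is quiet. The history at the start of a phase determines whether it is quiet. The next lemma is the cascade.

**Lemma 3.7.** *If phase $k$ is quiet and $T=\infty$, then $a_k$ wins $A_k$.*

**Proof.** Consider an information set $I$ of positive probability at which $a_k$ bids on $A_k$ in a quiet phase. It consists of his positive value and a history $h$. For a bid $b$, let $q(b)$ be the probability that $b$ beats both locals of this item when they have value $p+3\theta$ and see $h$. We prove by induction on $k$ that

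$$q(b)>\tfrac12\quad\text{for every bid $b$ used at }I.\tag{3}$$

*The blocker's beliefs.* Let $P_\tau=\Pr[T=\tau\mid I]$. For $\tau<k$ we have $P_\tau=0$, since otherwise $B_\tau$ would have cost at least $1-2\Delta$.

Fix values $\omega$, consistent with $I$, of all primitive variables other than $T$, and let $\tau$ range over $\{k,\dots,n,\infty\}$. Among the bidders who took part in the auctions of $h$, only the locals of $A_1,\dots,A_{k-1}$ have values that depend on $\tau$. Each of them bid once and lost. Hence

$$\Pr[h\mid\omega,\,T=\tau]=C(\omega)\prod_{l<k}q_l(\tau),$$

where $C(\omega)$ does not depend on $\tau$, and $q_l(\tau)$ is the probability that both locals of $A_l$ lose to the announced winning bid. The number $q_l(\tau)$ is the same for all finite $\tau$, and it exceeds $1/2$ by induction. Also $q_l(\infty)\le1$. Summing over $\omega$ gives

$$\sum_{k<\tau\le n}P_\tau\le2\kappa P_k,\qquad P_\infty\le2^{k-1}\kappa^{-k}P_k .$$

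The $P_\tau$ sum to one, so $P_k\ge(\kappa/2)^k\ge(\kappa/2)^n$.

*The utility of a low bid.* Suppose that a bid $b$ with $q(b)\le1/2$ is used at $I$. We bound the blocker's expected utility in three cases.

- Let $T=\infty$. If he wins $A_k$, he pays at least $p$ by (2). If he loses, a local wins at a price of at most $p+2\theta$. By (2), such a price for $A_k$ is impossible when $T<\infty$, so the history becomes safe. The enforcer is active because the phase is quiet. By Lemma 3.6(b), $B_k$ then costs at least $p-2n\Delta\geq p-\theta$. Either way his utility is at most $\varepsilon+\theta$.
- Let $T=k$. Then $B_k$ costs more than his value. He wins $A_k$ with probability at most $1/2$ and pays at least $p$ for it. His expected utility is at most $\varepsilon/2$.
- Let $k<T\le n$. His utility is at most $1$.

Since $P_\infty\le1-P_k$ and $2\kappa\le\varepsilon/4$, his expected utility is at most

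$$\varepsilon+\theta-P_k\Big(\frac\varepsilon2-2\kappa\Big)\le\varepsilon+\theta-\frac\varepsilon4\Big(\frac\kappa2\Big)^n=\varepsilon-5\theta .$$

The smallest bid above $p+3\theta$ wins $A_k$ for sure, by Lemma 3.5, and yields at least $\varepsilon-3\theta-\Delta>\varepsilon-5\theta$. This contradiction proves (3).

Finally, let $b$ be any bid used at $I$. As $P_k>0$ and $q(b)>0$, there is positive probability that $T=k$ and $b$ beats both locals. The price is then at least $p+3\theta-2\Delta$. An outsider bids less than $2\varepsilon$, so this price is $b$. Therefore $b>p+2\theta$, and $b$ wins whenever $T=\infty$. ∎

It remains to show that the enforcer does not end the cascade by taking an early spare.

**Lemma 3.8.** *Let $k<n$. If phase $k$ is quiet, $T=\infty$ and $z$ is optimistic, then $z$ bids less than $\varepsilon-2\Delta$ on $B_k$.*

**Proof.** Consider an information set of $z$ at $B_k$ that is reached with positive probability under these conditions. By Lemma 3.7, the history shows that $a_k$ has left. So the only other participants who can have positive value are the two locals. The bit $\xi_k$ affects only their values, so it is independent of $T$ and of everything $z$ has seen.

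Suppose that $z$ uses a bid $b\ge\varepsilon-2\Delta$, and let him bid $\Delta$ instead. If $T=k$, both bids lose by (2), and he continues as before. The event $T\ne k$ has positive conditional probability. On this event, with probability $1-\kappa$ all other participants have value zero, and he wins and saves at least $\varepsilon-3\Delta$. With the remaining probability $\kappa$ he loses at most $1$. Since $(1-\kappa)(\varepsilon-3\Delta)>\kappa$, the deviation is profitable. ∎

**Lemma 3.9.** *Conditional on being normal, $z$ wins one of $B_1,\dots,B_{n-1}$ with probability at most $3\varepsilon$.*

**Proof.** Let $\beta$ be this probability. When $z$ is normal, each of these items costs at least $\varepsilon-2\Delta$ by (2). So his expected utility is at most $p-\beta(\varepsilon-2\Delta)$.

Consider the deviation in which he bids $0$ on $B_1,\dots,B_{n-1}$ and $\Delta$ on $B_n$. Fix values of the primitive variables with $z$ normal and $T=\infty$. We compare the run of this deviation with an *equilibrium* run, in which $z$ is optimistic, $\xi_1=\dots=\xi_{n-1}=1$, and all other primitive variables are unchanged. That realization has positive probability. Every bidder other than $z$ has the same value in both runs, and we give him the same random choices in both.

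In the equilibrium run every phase is quiet. Indeed, if phase $k<n$ is quiet, then $a_k$ wins $A_k$ by Lemma 3.7. By Lemma 3.8 and (2), $z$ loses $B_k$, which goes to a local at a price of at most $\varepsilon$. So phase $k+1$ is quiet. By Lemma 3.7 again, $a_n$ wins $A_n$.

All bids of $z$ before $B_n$ lose in this run, so replacing them by $0$ changes no announcement. The two runs therefore have the same history before $B_n$. In the deviation, $z$ faces only bidders of value zero at $B_n$, and wins it at price $\Delta$.

The deviation never has negative utility, so it yields at least $(1-2\kappa)(p-\Delta)\ge p-2\kappa-\Delta$ in expectation. Hence $\beta\le(2\kappa+\Delta)/(\varepsilon-2\Delta)\le3\varepsilon$. ∎

**Proof of Theorem 3.2, part 1.** We can give every contested item to its outsider and every spare $B_{c,k}$ to $a_{c,k}$. By (1),

$$\mathrm{OPT}\ge n\Big(N+\sum_{p>0}pN_p\Big)\ge nN\big(1+\mathbb E[\pi_0]\big)=nN(1-s)(2-s).$$

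Now consider the equilibrium welfare from the spares of one chain. With probability at least $1-\kappa-2\kappa-3\varepsilon\ge1-4\varepsilon$, the enforcer is normal, $T=\infty$, and the enforcer wins none of the first $n-1$ spares. In that case Lemma 3.7 shows inductively that every phase is quiet, and that each of these $n-1$ spares goes to a local of value $\varepsilon$. No item contributes more than $1$. So the spares of a chain contribute at most $1+5\varepsilon n\le6\varepsilon n$ in expectation, and all spares together contribute at most $6\varepsilon nN$.

Next consider the other items of one phase. The contested items of level $0$ contribute at most $sN$ in expectation, and unassigned backup items contribute nothing. Let $X_p$ be the number of contested items of level $p>0$. These items and the backup items assigned to chains of level $p$ number $\max\{X_p,N_p\}$ in total. By Lemma 3.5, each goes to a bidder of value at most $p+\varepsilon$. Since $X_p$ is binomial with mean $Nf_p$,

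$$\mathbb E[\max\{X_p,N_p\}]\le Nf_p+1+\mathbb E|X_p-Nf_p|\le Nf_p+2\sqrt N .$$

Summing over the at most $1/(2\varepsilon)$ positive levels, the contested and backup items of the phase contribute at most

$$sN+N\big(\mathbb E[\pi]+\varepsilon\big)+\sqrt N/\varepsilon\le N\big(s+\mathbb E[\pi_0]+6\varepsilon\big).$$

By (1), $\mathrm{SW}\le nN\big((1-s)^2+12\varepsilon\big)$. Therefore

$$\frac{\mathrm{OPT}}{\mathrm{SW}}\ge\frac{(1-s)(2-s)}{(1-s)^2+12\varepsilon},$$

which tends to $\rho$ as $\varepsilon\to0$. ∎

## 4 Matroid Auctions

In a sequential cut auction, the bidders are the elements of a matroid of rank $m$. In each of $m$ rounds the auctioneer chooses a cut (a cocircuit) that contains no earlier winner, and runs a first price auction among its members. The winner and the price are announced, and the choice of the next cut may depend on the announcements. The benchmark is the basis of maximum value. We use the following result.

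**Lemma 4.1** ([11]; see [13, Lemma 4.1]). *For every run of the cut auction and every basis, there is a bijection from the basis to the rounds such that each element takes part in the round assigned to it.*

### 4.1 Bayes-Nash Price of Anarchy

The deviation below is the one in [13], where it is applied only to bidders who lose in equilibrium. It also works for a winner, because he is still competing in the round that Lemma 4.1 assigns to him.

**Theorem 4.2.** *With arbitrarily correlated values, every equilibrium of the sequential first price cut auction satisfies $\mathrm{OPT}\le\frac e{e-1}(\mathrm{SW}+m\Delta)$.*

**Proof.** For a bidder $i$ in the optimal basis, let $j(i)$ be the round assigned to him in the equilibrium run. He takes part in that round, so he has won no earlier round.

Let $i$ deviate by drawing $t$ with density $1/(v_i-t)$ on $[0,(1-1/e)v_i]$, and placing the largest allowed bid not above $t$ in every round. His utility is nonnegative. Before round $j(i)$, as long as the deviation has not won, both his real and his equilibrium bids lose, so the announcements are unchanged. Hence he wins by round $j(i)$ whenever $t>p_{j(i)}+\Delta$. Averaging over $t$, a bidder in the optimal basis obtains at least

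$$(1-1/e)\,v_i-p_{j(i)}-\Delta .$$

Take expectations, apply the equilibrium condition, and sum over the bidders. The rounds $j(i)$ are distinct, so $U\ge(1-1/e)\,\mathrm{OPT}-R-m\Delta$. ∎

The constant is tight already for one item [12], even for the best equilibrium [7]. To see this on grids, take one contested item with its outsider and two locals, and use $1/e$ in place of $s$ in the definition of $\pi_0$. The proof of Lemma 3.5 applies unchanged. Every conservative equilibrium then has $\mathrm{SW}\le1/e+\mathbb E[\pi]\le1-1/e+4\varepsilon$, while $\mathrm{OPT}=1$. The argument of Appendix A extends this to all equilibria.

### 4.2 Item Auctions without Announcements

We return to single value matching markets, and suppose that a bidder learns only whether he himself has won. The proof uses the monotonicity of greedy matching under removal of a vertex, familiar from online matching [8].

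**Theorem 4.3.** *In a single value matching market with arbitrarily correlated values and no announcements, every equilibrium of the sequential first price item auction satisfies $\mathrm{OPT}\le\frac e{e-1}(\mathrm{SW}+m\Delta)$.*

**Proof.** An active bidder has observed only his own losses. Once values and random choices are fixed, each bidder therefore has a fixed bid for each of his items, which he places if he is still active.

Compare the equilibrium run with the run in which bidder $i$ is removed. We claim that the active set $X$ of the second run is always contained in the active set $Y$ of the first. This holds initially. If the winner of an item in the first run belongs to $X$, he also wins it in the second run and leaves both sets. If he does not belong to $X$, the inclusion is clearly preserved. So in the second run no bid on any item $j$ exceeds the equilibrium price $p_j$.

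Let $i$ use the deviation from Theorem 4.2. Until he wins, the others behave as in the run without him. So he wins whenever $t>p_{j(i)}+\Delta$, where $j(i)$ is his item in the optimal matching. The calculation in Theorem 4.2 completes the proof. ∎

The one-item example shows that this bound is tight too. Finally, the sets of bidders that can be matched to items form a matroid with the same optimal welfare. Since $\rho\,(1-1/e)>1.383$, Theorems 3.2, 4.2 and 4.3 give the following comparison.

**Corollary 4.4.** *There are single value matching markets with correlated values and discrete bids with this property. Every equilibrium of the cut auction, and every equilibrium of the item auction without announcements, has more than $1.38$ times the welfare of every equilibrium of the item auction with announced winners and prices.*

## Appendix A: Proof of Theorem 3.2, Part 2

Take the market of part 1 with $\delta/2$ in place of $\delta$, and fix a grid with $\Delta\le\Delta_0$ and a tie-breaking order. For $\nu\in(0,1)$, let $F_\nu$ be the prior that draws a profile from $F$ and then resets each value to zero independently with probability $\nu$. The support of $F_\nu$ is closed under resetting values to zero.

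**Lemma A.1.** *Every equilibrium under $F_\nu$ has the same outcome distribution as some conservative equilibrium under $F_\nu$.*

**Proof.** Call a bid above the bidder's value an *overbid*. We first show that overbids have probability zero.

Suppose not, and consider the earliest auction in which an overbid has positive probability. Fix a history $h$ after which this happens. Among the overbids that have positive probability after $h$, choose the highest, breaking ties by priority. Let $i$ be the bidder who makes it.

Take a run of positive probability in which $i$ makes this bid after $h$. Reset to zero the value of every bidder other than $i$ who has not won in $h$. The new profile has positive probability. In the earlier auctions the reset bidders now bid $0$, by our choice of auction, and so they still lose. Hence with positive probability $h$ is reached again and $i$ makes the same bid. Every other participant now has value zero, and either bids $0$ or makes an overbid that ranks below that of $i$. So $i$ wins at a price above his value, contradicting Lemma 2.1.

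Now change the strategies to bid $0$ at all information sets of probability zero. The new profile is conservative and has the same outcome distribution. To see that it is an equilibrium, consider any deviation of a bidder $i$. Until $i$ wins, the others see what they would see in equilibrium if $v_i$ were reset to zero, since $i$ would then bid $0$ and lose. That value profile has positive probability. So up to and including the auction that $i$ wins, the others act only at information sets where their strategies were not changed. The payoff of every deviation is therefore the same as before. ∎

Suppose that, along a sequence $\nu\to0$, there are equilibria under $F_\nu$ with $\mathrm{OPT}<(\rho-\delta)\,\mathrm{SW}$. By Lemma A.1 we may take them to be conservative. They all lie in one compact set of behavior strategies, since the sets of values and bids are finite and do not depend on $\nu$. Pass to a convergent subsequence.

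Expected utilities and welfare are continuous in the strategies and the prior. So the limit is a conservative equilibrium under $F$ with $\mathrm{OPT}\le(\rho-\delta)\,\mathrm{SW}$. This contradicts part 1 for $\delta/2$.

Thus, for all sufficiently small $\nu$, every equilibrium under $F_\nu$ satisfies $\mathrm{OPT}\ge(\rho-\delta)\,\mathrm{SW}$, and $\mathrm{OPT}\geq 1$ by continuity. There are finitely many tie-breaking orders, so one choice of $\nu$ works for all of them. ∎
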